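# What Waiting Costs: Minimax Regret for Bandits with Delayed Replenishment

Claude

*Autonomous unpublished manuscript*

## Abstract

In delayed replenishable bandits with knapsacks (BwDRK), a pull is paid for at once and refunded later. With $K$ arms, $d$ resources, budgets at least $\rho T$ and delays below $D$, the existing guarantee is $\widetilde O(\sqrt{KDT})$ for fixed $d$ and $\rho$. It holds against a comparator that can lose a constant fraction of the optimum. We determine the minimax regret, up to logarithmic factors, against two undiluted benchmarks.

Against the instantaneous-renewal LP we obtain $O\big((\sqrt{KT\ln(Kd)}+W)/\rho\big)$, where $W$ is at most the mean delay of one optimal mixture. Delays may be unknown, unbounded and correlated with outcomes. Against the best dynamic policy, with delays below $D$, the rate is
$$\min\Big\{T,\ \frac{\sqrt{KT}}{\rho}+D+\frac{(KD\min\{T,D/\rho\})^{1/3}}{\rho}\Big\}.$$
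This can be sublinear even when every policy has linear regret against the LP. We prove lower bounds for every term.

## 1 Introduction

Bandits with knapsacks model learning under hard budgets (Badanidiyuru et al., 2018). Replenishable variants let actions restore resources (Kumar & Kleinberg, 2022; Bernasconi et al., 2023). Anonymous (2026) introduced BwDRK, in which restored resources arrive after a delay. The delay withholds both information and spending power.

The main theorem of that paper (Theorem 4.11) assumes a known delay bound $\bar d=D-1$. It gives regret $\widetilde O(\sqrt{KDT})$, up to resource-dependent factors, against mixtures diluted with a safe baseline. When the baseline is the null arm, the required dilution is at least $1-\rho$. The comparator then earns at most $\rho T$, although the LP value can be $T$. Against the LP itself, the paper's general bound retains an uncontrolled liquidity term.

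We remove the dilution and the liquidity term, and we make the cost of delay additive. We then turn to small budgets, for which the LP can be far out of reach and the natural benchmark is the best policy that knows the instance. There a cube-root term appears, because the learner must commit resources before it can cheaply test the arms that will use them.

**Contributions.**

- We bound LP regret by $O((\sqrt{KT\ln(Kd)}+W)/\rho)$ with no information about delays. Arms outside the comparator may have arbitrary delays, and the bound has no $\ln T$ factor (Theorem 4.4).
- We attain the displayed rate against the best dynamic policy, up to one logarithm. The key step shows that any feasible plan can be made stationary outside its last $O(D\ln T/\rho)$ rounds (Proposition 4.5 and Theorem 4.7).
- We show that the first bound is tight up to $\sqrt{\ln(Kd)}$ and the second up to logarithms (Theorem 4.8).

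## 2 Model and Benchmarks

We use the model of Anonymous (2026), but allow unbounded delays and budget rates that depend on $T\ge4$. The set $\mathcal A$ has $K\ge2$ arms, including a null arm $a_0$ whose outcome is zero. The other arms are *productive*. Resource $j\in[d]$ has budget $B_j=\rho_jT$ with $\rho_j\in(0,1]$. Put $\rho=\min_j\rho_j$ and $B=\rho T$. The symbols $\lesssim,\gtrsim$ hide universal constants.

A pull of $a$ draws an independent outcome $(R,\mathbf C,\mathbf G,E)\sim P_a$, with $R\in[0,1]$, $\mathbf C,\mathbf G\in[0,1]^d$ and $E\in\{0,1,\dots,\infty\}$. The joint law is arbitrary and unknown. The reward $R$ and consumption $\mathbf C$ are seen at once. The replenishment $\mathbf G$ from round $s$ arrives at the start of round $s+E+1$, tagged with $s$.

**Assumption 2.1 (Bounded delays; used only where stated).** $E\le D-1$ almost surely, for a known integer $D\le T$.

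**Budget dynamics.** Let $B_{j,t}$ be the balance at the start of round $t$. The realized outflow is
$$Y_{j,t}=\sum_{s\le t}\big(C_{j,s}-G_{j,s}\mathbb I\{E_s<t-s\}\big)=B_j-B_{j,t}+C_{j,t}.$$
Round $t$ has a *shortage* if $B_{j,t}<1$ for some $j$, in which case $Y_{j,t}>B_j-1$. A policy must play $a_0$ in such a round. Its total reward is $\mathrm{REW}$.

**Benchmarks.** For a mixture $x\in\Delta(\mathcal A)$, let $\mathbb E_x$ denote expectation over one pull drawn from $x$. Define
$$r(x)=\mathbb E_xR,\qquad \mu_j(x)=\mathbb E_x[C_j-G_j],\qquad q_{j,u}(x)=\mathbb E_x[C_j-G_j\mathbb I\{E<u\}],$$
$$W(x)=\mathbb E_x\big[\|\mathbf G\|_\infty\min\{E,T\}\big].$$
Call $x$ *LP-feasible* if $\mu_j(x)\le\rho_j$ for all $j$. Let $\mathrm{OPT}^{\rm LP}$ be the largest $r(x)$ over such mixtures. Let $\mathrm{OPT}^{\rm dyn}$ be the supremum of $\mathbb E[\mathrm{REW}]$ over policies that know the instance.

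A *plan* is a sequence $X=(x_t)$ of mixtures. Its reward and outflow are
$$r(X)=\sum_tr(x_t),\qquad O_{j,t}(X)=\sum_{s\le t}q_{j,t-s}(x_s).$$
It is *feasible* if $O_{j,t}(X)\le B_j$ for all $j,t$. Let $\mathrm{OPT}^{\rm plan}$ be the largest reward of a feasible plan of length $T$. To *scale* by $\theta$ is to replace each mixture $x$ by $\theta x+(1-\theta)\delta_{a_0}$. Since $q_{j,u}\ge\mu_j$, for $t_0\le t$ we have
$$O_{j,t}(X)\ge\sum_{s\le t_0}\mu_j(x_s)+O_{j,t-t_0}(x_{t_0+1},x_{t_0+2},\dots).\tag{1}$$

**Proposition 2.2 (Comparing the benchmarks).** For every policy, $x_t(a)=\Pr(a_t=a)$ defines a feasible plan with reward $\mathbb E[\mathrm{REW}]$. Moreover,
$$\mathrm{OPT}^{\rm plan}-O\big(\sqrt{T\ln(dT)}/\rho\big)\le\mathrm{OPT}^{\rm dyn}\le\mathrm{OPT}^{\rm plan}\le T\,\mathrm{OPT}^{\rm LP}.$$

**Definition 2.3 (Regret).** $\mathrm{Reg}_{\rm LP}=T\,\mathrm{OPT}^{\rm LP}-\mathbb E[\mathrm{REW}]$ and $\mathrm{Reg}_{\rm dyn}=\mathrm{OPT}^{\rm dyn}-\mathbb E[\mathrm{REW}]$.

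## 3 Epoch-Based Algorithms

We describe each algorithm by its *free run*, which ignores shortages and allows negative balances. The actual policy follows the free run until the first shortage and plays $a_0$ afterwards.

### 3.1 Censored objectives

Let $M=\lfloor\log_2T\rfloor$. For $0\le m\le M$, epoch $m$ is $I_m=[2^m,2^{m+1})\cap[T]$, of length $n_m$. For $m\ge2$, put $L_m=2^{m-2}$ and
$$\mu_j^m(x)=\mathbb E_x[C_j-G_j\mathbb I\{E\le L_m\}],\qquad w_j^m(x)=\mathbb E_x[G_jE\,\mathbb I\{E\le L_m\}].$$
The first quantity credits only refunds that arrive within a window. The second measures how much of this credit is in flight.

Let $\sigma_m=T/8$ for $m\le M-3$ and $\sigma_m=0$ otherwise. The convex penalty and concave objective are
$$\Pi_m(x)=2n_m\max_j\Big[\frac{\mu_j^m(x)}{\rho_j}-1\Big]_++2\max_j\Big[\frac{w_j^m(x)}{\rho_j}-\sigma_m\Big]_+,\qquad\Phi_m=n_mr-\Pi_m.$$
Set $\kappa=\ln(Kd)$, $\beta_m=\rho^{-1}\sqrt{2^m\kappa/K}$ and $\alpha_m=\beta_{m-1}L_m/2$.

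**Algorithm 1 (arbitrary unknown delays).** Let $p_0,p_1$ be uniform. In epoch $m$, draw arms independently from $p_m$. For $m\ge2$, compute $p_m$ as follows.

1. Take the first $L_m$ pulls of epoch $m-1$. Let $N_m(a)$ count those of arm $a$, and put $U_m(x)=\sum_ax(a)/(N_m(a)+1)$.
2. Form $\widehat\Phi_m$ from the per-arm sample means of $r,\mu_j^m,w_j^m$ over these pulls. Use zero for unsampled arms.
3. Let $p_m$ maximize $\widehat\Phi_m(p)-\alpha_mU_m(p)+\beta_m\sum_a\ln p(a)$ over $\Delta(\mathcal A)$.

The pulls in step 1 occur before round $3L_m$. Their refunds with $E\le L_m$ have therefore arrived when epoch $m$ starts at round $4L_m$.

### 3.2 Schedules with a closing phase

Under Assumption 2.1, put $\iota=\ln(KdT)$, $\omega=1+D/B$ and
$$H=\min\Big\{T,\Big\lceil\frac{4D\ln T}\rho\Big\rceil\Big\},\qquad h_0=\Big(\frac{K\iota H^2}{\rho^2\omega^2}\Big)^{1/3},\qquad h=\min\{\lfloor H/2\rfloor,\lceil h_0\rceil\},$$
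$$N=T-H+h,\qquad\Gamma=NH/h,\qquad b=\min\{D,\lfloor B/4\rfloor\},\qquad\eta=c_0\sqrt{K\iota(T+H^2/h)}.$$
A learning phase of $N$ pulls precedes a closing phase of $H$ rounds. The extra $h$ pulls serve to test the closing arms in advance. The reserve $b$ covers refunds in flight, and $\eta$ is a safety margin.

A *schedule* $\pi=(y,Z)$ is a mixture $y$ and a plan $Z=(z_1,\dots,z_H)$ such that $\sum_tz_t(a)\le\Gamma y(a)$ for every productive $a$. Its reward, load, violation and score are
$$r(\pi)=Nr(y)+r(Z),\qquad\ell_j(\pi)=N\mu_j(y)+\max\{b,\max_tO_{j,t}(Z)\},$$
$$\nu(\pi)=\max_j[\ell_j(\pi)-B_j+\eta]_+,\qquad J(\pi)=r(\pi)-8\nu(\pi)/\rho.$$
Schedules form a compact convex set $\mathcal S_0$, on which $J$ is concave. Put $J^\star=\max J$, $\Lambda=N+\sqrt{H\Gamma}$ and $\varepsilon_m=c_1\Lambda\rho^{-1}\sqrt{K\iota/2^m}$. The universal constants $c_1$ and then $c_0$ are chosen large enough.

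**Algorithm 2 (known delay bound).** If $\eta>B/4$, always play $a_0$. Otherwise split the $N$ learning pulls into epochs $m=0,1,\dots$ of $n_m=2^m$ pulls, truncating the last. In epoch $m$:

1. Choose $\pi_m=(y_m,Z_m)\in\mathcal S_m$ to maximize $\sum_a\ln y(a)$. The sum is over the arms with $y(a)>0$ for some member of $\mathcal S_m$.
2. Draw $n_m$ arms independently from $y_m$, then pause for $D$ rounds. If $b<D$, also pause for $D$ rounds after every $b$ pulls.
3. Unless this is the last epoch, form $\widehat J_m$ from its per-arm sample means, using zero for $a_0$. Set $\mathcal S_{m+1}=\{\pi\in\mathcal S_m:\widehat J_m(\pi)\ge\max_{\mathcal S_m}\widehat J_m-2\varepsilon_m\}$.

Finally let $\bar\pi=(\bar y,\bar Z)=\sum_m(n_m/N)\pi_m$ and follow $\bar Z$. The free run may outlast the horizon. The actual policy stops at round $T$.

## 4 Analysis

We first bound the time that Algorithm 1 loses to a shortage, and then its loss from learning. Next we show that schedules suffice to compete with every policy. Lower bounds come last. Proofs are in Appendices A and B.

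### 4.1 Liquidity accounting

Let $X^\circ$ be the random plan followed by the free run of Algorithm 1. Put $\Xi=\max_{j,t}|Y_{j,t}-O_{j,t}(X^\circ)|$. Let $\tau$ be the first shortage round, or $T+1$ if there is none.

**Proposition 4.1 (The penalties pay for the shortage).** On every trajectory,
$$T+1-\tau\le\sum_{m=2}^M\Pi_m(p_m)+\frac{13+2\Xi}{\rho}.$$
Also, $\mathbb E\,\Xi\lesssim\sqrt{T\ln(2d)}$.

### 4.2 Regret against the instantaneous LP

**Lemma 4.2 (Comparator penalty).** If $x$ is LP-feasible and $W(x)\le B/8$, then $\sum_{m=2}^M\Pi_m(x)\le22W(x)/\rho$.

**Proposition 4.3 (Learning term).** For every fixed mixture $x$,
$$\mathbb E\sum_{m=2}^M\big(\Phi_m(x)-\Phi_m(p_m)\big)\lesssim\sqrt{KT\kappa}/\rho.$$

The objectives change as the window grows, so an arm that looks poor early may become the best. For this reason Algorithm 1 never eliminates an arm.

**Theorem 4.4 (LP regret under arbitrary delays).** For every instance and every LP-feasible $x$, Algorithm 1 satisfies
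$$T\,r(x)-\mathbb E[\mathrm{REW}]\le\frac{22\,W(x)}\rho+O\Big(\frac{\sqrt{KT\ln(Kd)}}\rho\Big).$$
In particular, if delays are at most $\bar d$, then $\mathrm{Reg}_{\rm LP}\lesssim(\sqrt{KT\ln(Kd)}+\bar d)/\rho$, without knowledge of $\bar d$.

For fixed $K,d,\rho$, the regret thus remains $O(\sqrt T)$ for delays as long as $\sqrt T$. At that delay the earlier theorem gives $\widetilde O(T^{3/4})$ against its diluted comparator.

### 4.3 Regret against the best dynamic policy

Assumption 2.1 holds throughout this subsection.

**Proposition 4.5 (Turnpike property).** For every feasible plan $X$ of length $T$, there is a plan $X'$ with the same reward that is constant on its first $T-H$ rounds and satisfies, for all $j,t$,
$$O_{j,t}(X')\le B_j+1,\qquad S_j:=B_j+1-\sum_{s\le T-H}\mu_j(x_s')\ge2b.$$
Consequently, $J^\star\ge\mathrm{OPT}^{\rm plan}-8(\eta+1)/\rho$.

**Proposition 4.6 (Elimination).** Suppose $\eta\le B/4$. With probability at least $1-1/T$, the free run of Algorithm 2 satisfies
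$$J(\bar\pi)\ge J^\star-\eta/\rho,\qquad\sum_m(n_m/N)\,\nu(\pi_m)\le\eta/4.$$

**Theorem 4.7 (Dynamic regret).** Algorithm 2 satisfies $\mathrm{Reg}_{\rm dyn}\lesssim\Psi\ln(KdT)$, where
$$\Psi=\min\Big\{T,\ \frac{\sqrt{KT}}\rho+D+\frac{(KD\min\{T,D/\rho\})^{1/3}}\rho\Big\}.$$

### 4.4 Lower bounds

**Theorem 4.8 (Optimality).** Let $K\ge8$, $\rho_j=\rho\le2^{-8}$ for all $j$, and $B\ge c_2\sqrt{KT\ln T}$, where $c_2$ is a large universal constant. Fix $w\ge0$, an integer $D\in[1,T]$ and any policy.

(a) On some instance in which every arm has mean delay at most $w$,
$$\mathrm{Reg}_{\rm LP}\ge\mathrm{Reg}_{\rm dyn}\gtrsim\min\{T,(\sqrt{KT}+w)/\rho\}.$$

(b) On some instance satisfying Assumption 2.1, $\mathrm{Reg}_{\rm LP}\gtrsim\min\{T,(\sqrt{KT}+D)/\rho\}$.

(c) If $d\ge4$, then on some instance satisfying Assumption 2.1, $\mathrm{Reg}_{\rm dyn}\gtrsim\Psi/\ln^{3/2}T$.

Under a bound on the mean delay, Algorithm 1 is therefore optimal for both benchmarks up to $\sqrt{\ln(Kd)}$. Under a bound on the maximum delay, the benchmarks separate. For example, fix $K$ and $d$ and take $B=D=T^{3/4}$. The minimax LP regret is $\Theta(T)$, while the minimax dynamic regret is $\widetilde\Theta(T^{5/6})$ and comes from the cube-root term.

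## 5 Conclusion

Against the instantaneous LP, delayed replenishment has an additive cost governed by the comparator's own funds in flight. Against the best policy with bounded delays, the rate $\Psi$ is sublinear exactly when $D=o(T)$ and $\sqrt{KT}+(KDT)^{1/3}=o(B)$.

Logarithmic gaps remain, and the lower bounds are proved only in the stated parameter range. We also leave open whether $\Psi$ is attainable without knowing $D$, and whether it is the rate for $d\le3$.

## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster. ICML, 2014.
- S. Agrawal, N. Devanur, L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. COLT, 2016.
- Anonymous. Spend now, earn later: a bandit framework for delayed resource renewal. Submitted to ICLR 2027, 2026.
- A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. JACM, 2018.
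- M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Bandits with replenishable knapsacks: the best of both worlds. arXiv:2306.08470, 2023.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. Mathematics of Operations Research, 2006.
- E. F. Chiefari, F. E. Stradi, A. Marchesi. Online resource allocation with replenishable budgets. arXiv:2609.35384, 2026.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
- Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- R. Kumar, R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. NeurIPS, 2022.
- T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
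- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L. McKenzie. Turnpike theory. Econometrica, 1976.
- D. Simchi-Levi, Y. Xu. Bypassing the monster. Mathematics of Operations Research, 2022.
- C. Vernade, O. Cappé, V. Perchet. Stochastic bandit models for delayed conversions. UAI, 2017.
- X. Zhang, W. C. Cheung. Online stochastic allocation of reusable resources. arXiv:2308.00281, 2023.

## A Omitted Proofs

Conditioning on the past always includes the complete outcomes of earlier pulls, whether or not they have arrived.

### A.1 Benchmarks

*Proof of Proposition 2.2.* Every policy has $Y_{j,t}\le B_j$, and each arm is chosen before its outcome is drawn. Taking expectations proves the first claim, so $\mathrm{OPT}^{\rm dyn}\le\mathrm{OPT}^{\rm plan}$. By (1) with $t_0=t=T$, the time average of a feasible plan is LP-feasible. This gives the last inequality.

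For the first inequality, let $z=1+\sqrt{2T\ln(dT^2)}$. We may assume $z\le B$. Follow an optimal plan scaled by $1-z/B$, so that $\mathbb EY_{j,t}\le B_j-z$ in the free run. By Hoeffding's inequality and a union bound, a shortage has probability at most $1/T$. The loss is at most $z/\rho+1$. □

### A.2 Liquidity accounting

*Proof of Proposition 4.1.* Let $t\in I_k$. The first three rounds contribute at most $3$ to $O_{j,t}(X^\circ)$. For $m\ge2$,
$$q_{j,u}(p_m)\le\mu_j^m(p_m)+\mathbb E_{p_m}[G_j\mathbb I\{u\le E\le L_m\}].$$
Apply this with $u=t-s$ for $s\in I_m$, $s\le t$. If $m\le k-2$, then $u>L_m$ and the last term vanishes. If $m\in\{k-1,k\}$, the last terms sum to at most $w_j^m(p_m)+1$. Hence
$$O_{j,t}(X^\circ)\le5+\rho_j\Big(t+\sigma_{k-1}+\sigma_k+\tfrac12\sum_m\Pi_m(p_m)\Big).$$
If $k\ge M-1$, both $\sigma$'s are zero. Otherwise $t\le T/2$. In either case $\sigma_{k-1}+\sigma_k\le(T-t)/2$.

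If $\tau\le T$, some $j$ has $\rho_jT-1<O_{j,\tau}(X^\circ)+\Xi$. Thus $T-\tau\le\sum_m\Pi_m(p_m)+(12+2\Xi)/\rho$, which proves the first claim.

For the second, condition on the past at the start of epoch $m$. The pulls of the epoch are then independent. Their contribution to $Y_{j,t}-O_{j,t}(X^\circ)$ is the difference of two centered sums of terms $\xi_{j,s}\mathbb I\{\theta_s\le t\}$, where $(\xi_{j,s},\theta_s)$ is $(C_{j,s},s)$ or $(G_{j,s},s+E_s+1)$.

By symmetrization with independent signs $e_s$, the expected maximum modulus of each centered sum is at most
$$2\,\mathbb E\max_{j,t}\Big|\sum_{s\in I_m}e_s\xi_{j,s}\mathbb I\{\theta_s\le t\}\Big|.$$
Fix the outcomes and sort the pulls by $\theta_s$. The inner sums become partial sums of a martingale with increments in $[-1,1]$. By the maximal Azuma inequality, their maximum exceeds $z$ with probability at most $2de^{-z^2/(2n_m)}$. The epoch therefore contributes $O(\sqrt{2^m\ln(2d)})$. Summing over $m$ proves the claim. □

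### A.3 Comparator penalty and learning term

*Proof of Lemma 4.2.* LP-feasibility gives $\mu_j^m(x)-\rho_j\le\mathbb E_x[\|\mathbf G\|_\infty\mathbb I\{E>L_m\}]$. Since $n_m\le4L_m$ and the $L_m\le T$ double, we have $\sum_mn_m\mathbb I\{E>L_m\}\le8\min\{E,T\}$. So the first terms of the penalties total at most $16W(x)/\rho$.

Next, $w_j^m(x)/\rho_j\le W(x)/\rho\le T/8$. The second terms therefore vanish outside the last three epochs, and total at most $6W(x)/\rho$. □

**Lemma A.1 (Barrier inequality).** Let $\mathcal X\subseteq\Delta(\mathcal A)$ be convex, and let $\mathcal A'$ be the union of the supports of its members. Let $f$ be concave and $\beta>0$. If $p$ maximizes $f(p)+\beta\sum_{a\in\mathcal A'}\ln p(a)$ over $\mathcal X$, then for all $x\in\mathcal X$,
$$f(x)-f(p)\le\beta\big(K-V(x,p)\big),\qquad V(x,p):=\sum_{a\in\mathcal A'}\frac{x(a)}{p(a)}.$$

*Proof.* Moving to $p+e(x-p)$ raises $f$ by at least $e(f(x)-f(p))$. It raises the barrier term by $e\beta(V(x,p)-|\mathcal A'|)+o(e)$. The total change is nonpositive. Let $e\downarrow0$. □

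*Proof of Proposition 4.3.* Let $e_m(a)$ be the largest error in the $2d+1$ estimates of $r(a)$, $\mu_j^m(a)$ and $w_j^m(a)/L_m$. Each estimate averages variables in $[-1,1]$. Put $Q_m=\max_a(N_m(a)+1)e_m(a)^2$.

Given the arms drawn, Hoeffding's inequality yields $\Pr(Q_m>z)\le2K(2d+1)e^{-z/4}$. This also covers unsampled arms, whose error is at most one. Hence $\mathbb EQ_m\lesssim\kappa$.

For every mixture $p$, the Cauchy–Schwarz and AM–GM inequalities give
$$|\widehat\Phi_m(p)-\Phi_m(p)|\le\frac{14L_m}\rho\sum_ap(a)e_m(a)\le\frac{14L_m}\rho\sqrt{Q_mU_m(p)}\le\alpha_mU_m(p)+\zeta_m,$$
where $\zeta_m=49L_m^2Q_m/(\alpha_m\rho^2)$. Note that $\mathbb E\zeta_m\lesssim\sqrt{K\kappa2^m}/\rho$.

The concave function $f=\widehat\Phi_m-\alpha_mU_m$ thus lies between $\Phi_m-2\alpha_mU_m-\zeta_m$ and $\Phi_m+\zeta_m$. Write $V_m=V(x,p_m)$. Lemma A.1 shows that $V_m$ is bounded and that
$$\Phi_m(x)-\Phi_m(p_m)\le\beta_mK-\beta_mV_m+2\alpha_mU_m(x)+2\zeta_m.$$

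Given $p_{m-1}$, the count $N_m(a)$ is binomial with parameters $L_m$ and $p_{m-1}(a)$. So the conditional mean of $1/(N_m(a)+1)$ is at most $1/(L_mp_{m-1}(a))$. It follows that $2\alpha_m\mathbb EU_m(x)\le\beta_{m-1}\mathbb EV_{m-1}$.

The $V$ terms now telescope, and $V_1=K$. The expected sum is at most $\sum_{m\ge1}\beta_mK+2\sum_{m\ge2}\mathbb E\zeta_m\lesssim\sqrt{KT\kappa}/\rho$. □

*Proof of Theorem 4.4.* If $W(x)>B/8$, the bound exceeds $T$. Otherwise, the actual reward is at least the free reward minus $T+1-\tau$. Proposition 4.1 gives
$$\mathbb E[\mathrm{REW}]\ge\mathbb E\sum_{m\ge2}\Phi_m(p_m)-O\big(\sqrt{T\ln(2d)}/\rho\big).$$
Now apply Proposition 4.3. By Lemma 4.2, $\sum_{m\ge2}\Phi_m(x)\ge(T-3)r(x)-22W(x)/\rho$. □

### A.4 The turnpike property

*Proof of Proposition 4.5.* Let $t_0=T-H$. If $t_0=0$, take $X'=X$. Otherwise $T>H\ge4D\ln T/\rho$.

For $t_0\le n\le T$, let $X^n$ be the plan obtained by replacing $x_1,\dots,x_n$ with their average. It has the same reward as $X$. We claim that
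$$O_{j,t}(X^n)\le B_j-\rho(n-t)_++D\,\mathbb I\{n>t-D\}.\tag{2}$$
Since $q_{j,u}=\mu_j$ for $u\ge D$, any plan's outflow exceeds its cumulative net consumption by at most $D$. By (1), the cumulative net consumption of $X$ never exceeds $B_j$. There are three cases.

- For $t\le n$, the cumulative net consumption of $X^n$ is at most $(t/n)B_j\le B_j-\rho(n-t)$.
- For $n<t<n+D$, it equals that of $X$.
- For $t\ge n+D$, we have $O_{j,t}(X^n)=O_{j,t}(X)$.

This proves (2).

Now randomize $n$. Put $\lambda=\rho/(4D)$, and let $\xi\ge t_0$ be an integer variable with $\Pr(\xi\ge t_0+k)=(1-\lambda)^k$. For every integer $t$,
$$\rho\,\mathbb E(\xi-t)_+\ge\rho\frac{1-\lambda}\lambda\Pr(\xi\ge t)\ge3D\Pr(\xi\ge t)\ge D\Pr(\xi>t-D),$$
where the last step uses $(1-\lambda)^D\ge3/4$. Also $\rho\,\mathbb E(\xi-T)_+\le4De^{-\lambda H}\le4D/T\le1$.

Let $X'=\mathbb E X^{\min\{\xi,T\}}$, which is constant up to round $t_0$. Averaging (2) gives $O_{j,t}(X')\le B_j+1$. Averaging the first case at $t=t_0$ gives $S_j\ge3D\ge2b$.

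For the final claim, take $X$ optimal and put $\delta=h/H\le1/2$. Let $Z$ be the last $H$ rounds of $X'$ scaled by $1-\delta$, and define $y$ by
$$Ny=\sum_{t\le t_0}x'_t+\delta\sum_{t>t_0}x'_t.$$
Since $\Gamma=N/\delta$, the pair $(y,Z)$ is a schedule. Its reward is $r(X)$.

By (1), the last $H$ rounds of $X'$ have outflow at most $S_j$, and hence net consumption at most $S_j$. Therefore
$$N\mu_j(y)\le B_j+1-(1-\delta)S_j,\qquad\max\{b,O_{j,t}(Z)\}\le(1-\delta)S_j.$$
The load is at most $B_j+1$, so the violation is at most $\eta+1$. □

### A.5 Elimination and dynamic regret

*Proof of Proposition 4.6.* We first show that the score controls the violation. The all-null schedule has load $b\le B_j-\eta-B/2$. By convexity, scaling any $\pi$ by $[1-2\nu(\pi)/B]_+$ gives a schedule with zero violation. Since $r(\pi)\le N+H\le2T$, scaling loses at most $4\nu(\pi)/\rho$. Thus $r(\pi)\le J^\star+4\nu(\pi)/\rho$, that is,
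$$\nu(\pi)\le\rho\,(J^\star-J(\pi))/4.\tag{3}$$

Consider a complete epoch $m$. With conditional probability at least $1-T^{-2}$, all estimates of $r(a)$ and $q_{j,u}(a)$, for $0\le u\le D$ and $y_m(a)>0$, have error $O\big(\sqrt{\iota/(2^my_m(a))}\big)$. This is trivial when $2^my_m(a)\lesssim\iota$. Otherwise a Chernoff bound gives at least $2^{m-1}y_m(a)$ samples, and Hoeffding's inequality applies. Assume that these events hold in all epochs.

For $(y,Z)\in\mathcal S_m$, Lemma A.1 with $f=0$ gives $V(y,y_m)\le K$. Put $z=\sum_tz_t$. It has total mass $H$, and $z(a)\le\Gamma y(a)$ for productive $a$. By Cauchy–Schwarz, summing over productive arms in the support of $y_m$,
$$\sum_a\frac{Ny(a)+z(a)}{\sqrt{y_m(a)}}\le N\sqrt K+\sqrt{H\Gamma K}=\Lambda\sqrt K.$$
So $|\widehat J_m-J|\le\varepsilon_m$ on $\mathcal S_m$ when $c_1$ is large. A maximizer of $J$ therefore survives every epoch, and $J^\star-J(\pi_{m+1})\le4\varepsilon_m$. Also $J^\star-J(\pi_0)\le9\Lambda/\rho$, because rewards and violations lie in $[0,N+H]\subseteq[0,\Lambda]$. Summing,
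$$\sum_m\frac{n_m}N\big(J^\star-J(\pi_m)\big)\lesssim\frac{\Lambda}{\rho}\sqrt{\frac{K\iota}N}=\frac{\sqrt{K\iota}}\rho\Big(\sqrt N+\frac H{\sqrt h}\Big).$$
The left side is thus at most $\eta/\rho$ when $c_0$ is large. Concavity of $J$ and (3) give the two claims. □

*Proof of Theorem 4.7.* First suppose $\eta\le B/4$, so that $B\ge4$. Work on the event of Proposition 4.6.

*Shortages.* We have $\mu_j(y_m)\le(B_j-\eta-b+\nu(\pi_m))/N$, and the right side is positive. So over any prefix of the learning phase, the conditional means of $C_j-G_j$ sum to at most $B_j-b-3\eta/4$. At most $b$ refunds are in flight during that phase, and none at its end.

In closing round $t$, the conditional means of the terms of the realized outflow sum to
$$N\mu_j(\bar y)+O_{j,t}(\bar Z)\le\ell_j(\bar\pi)\le B_j-3\eta/4.$$
By Azuma's inequality, outside an event of probability $1/T$, none of these $O(dT)$ realized sums exceeds its sum of conditional means by $\eta/4$. Then there is no shortage.

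*Lost time.* If $b<D$, then $D>B/4$, so $H=T$, $N=h$ and $DN/b\le8\omega h$. The pauses therefore last $O(D\ln T+\omega h)$ rounds in total. The free run exceeds the horizon by $h$ rounds plus the pauses.

*Regret.* The free run has expected reward $\mathbb E\,r(\bar\pi)$, and $r\ge J$. The failure events cost $O(1)$. By Propositions 2.2, 4.5 and 4.6,
$$\mathrm{Reg}_{\rm dyn}\lesssim\eta/\rho+\omega h+D\ln T\lesssim\eta/\rho+\omega h_0+D\ln T.$$
The last bound also holds when $\eta>B/4$, since then $T<4\eta/\rho$.

Either $h=\lfloor H/2\rfloor$, which gives $H^2/h\le3T$, or $h\ge h_0$. In both cases $\eta/\rho\lesssim\sqrt{KT\iota}/\rho+\omega h_0$. Finally, $\rho\omega H=\rho H+DH/T\lesssim D\ln T$ and $H\lesssim\min\{T,D/\rho\}\ln T$. Hence
$$(\omega h_0)^3=\frac{K\iota H\cdot\rho\omega H}{\rho^3}\lesssim\frac{\iota^3KD\min\{T,D/\rho\}}{\rho^3}.$$
Together with $\mathrm{Reg}_{\rm dyn}\le T$, this proves the theorem. □

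## B Hard Instances

Fix a policy and assume the conditions of Theorem 4.8. They force $T$ to be large. Unspecified outcome coordinates are zero, and unused arms copy $a_0$. The letter $c$ denotes a small universal constant.

We use the standard change of measure. Suppose that two instances differ only in one Bernoulli parameter of arm $a$, by at most $2\epsilon$ and within $[1/4,3/4]$. Let $n$ be the expected number of pulls of $a$ by round $t$ in the first instance. Then every $[0,1]$-valued function $f$ of the actions and complete outcomes up to round $t$ satisfies
$$|\mathbb Ef-\mathbb E'f|\le4\epsilon\sqrt n.\tag{4}$$
Indeed, the divergence between the histories is $n$ times the divergence of one pull (Lattimore & Szepesvári, 2020, Lemma 15.1). The latter is at most $64\epsilon^2/3$, and Pinsker's inequality gives (4).

### B.1 One resource

**Lemma B.1.** Some instance with zero delays has $\mathrm{Reg}_{\rm dyn}\gtrsim\sqrt{KT}/\rho$.

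*Proof.* Give each productive arm $R=1$, $C=1/2$ and $G\sim\mathrm{Ber}(1/2-4\rho)$. Some such arm $a$ is pulled at most $T/(K-1)\le T/7$ times in expectation. Raise its parameter by $\epsilon=c\sqrt{K/T}\le\rho$. By (4), it is now pulled at most $T/6$ times in expectation. The budget gives $4\rho\,\mathbb E[\mathrm{REW}]\le B+\epsilon T/6$.

An informed policy pulls $a$ until a shortage. By Hoeffding's inequality, the shortage occurs with probability at least $1-T^{-2}$. So the expected final balance is at most $2$. Wald's identity gives
$$\mathrm{OPT}^{\rm dyn}\ge\frac{B-2}{4\rho-\epsilon}\ge\frac T4+\frac{\epsilon T}{16\rho}-\frac1\rho.$$
The regret is at least $(\epsilon T/48-1)/\rho$. □

*Proof of Theorem 4.8(a).* Take a good and a bad arm, both with $R=1$ and $C=8\rho$. With probability $\theta=\min\{\rho,w/T\}$ the delay is $\lceil T/2\rceil$, and then $G=1$ for the good arm and $G=0$ for the bad one. Otherwise $E=G=0$.

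Any pull that can be refunded by round $T$ is made before the arms can be distinguished. The budget allows at most $T/8$ such pulls. Label the arms so that the good one gets at most $T/16$ of them in expectation. Then $8\rho\,\mathbb E[\mathrm{REW}]\le B+\theta T/16$.

An informed policy pulls the good arm $\lfloor(B-1)/(8\rho)\rfloor$ times, waits until round $\lceil3T/4\rceil$, and then pulls until a shortage. The refunds all arrive during the wait and have mean total at least $\theta T/8-1$. With probability at least $1-T^{-2}$ they total at most $B$, and the balance is then spent down below one. Thus $8\rho\,\mathrm{OPT}^{\rm dyn}\ge B+\theta T/8-3$.

The regret is at least $\min\{T,w/\rho\}/128-1/\rho$. Take the worse of this instance and that of Lemma B.1. □

*Proof of Theorem 4.8(b).* Take one arm with $R=C=1$, $G=1-\rho$ and $E=D-1$, so that $\mathrm{OPT}^{\rm LP}=1$. Let $x_s$ be the probability of pulling it in round $s$. Put $S_t=B-\rho\sum_{s\le t}x_s\ge\rho(T-t)$.

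Feasibility in round $t+D$ gives $\sum_{t<s\le t+D}x_s\le S_t$, so $S_{t+D}\ge(1-\rho)S_t$. With $k=\lfloor\min\{1/\rho,T/D\}\rfloor$,
$$\mathrm{Reg}_{\rm LP}=S_T/\rho\ge(1-\rho)^kkD\ge\min\{T,D/\rho\}/8.$$
Combine this with Lemma B.1. □

For part (c), let $\mathcal R$ be the supremum of $\mathrm{OPT}^{\rm plan}-\mathbb E[\mathrm{REW}]$ over instances that satisfy Assumption 2.1 and use at most four resources.

**Lemma B.2.** $\mathcal R\gtrsim D+\sqrt{KT}/\rho$.

*Proof.* Lemma B.1 gives the second term. For the first, we may reduce $D$ by a constant factor so that $D\le T/4$. Take two arms with $R=1$, $C=2\rho$ and $E=D-1$. The good arm has $G=g:=B/(T-D)\in[\rho,2\rho]$, and the other has $G=0$. Always pulling the good arm is a feasible plan with reward $T$.

The first $D$ rounds reveal nothing, so we can label the arms to give the good one at most $D/2$ of those rounds in expectation. Feasibility in round $T$ gives $2\rho\,\mathbb E[\mathrm{REW}]\le B+g(T-3D/2)$. Hence $\mathbb E[\mathrm{REW}]\le T-D/4$. □

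### B.2 Prices and blocks

Let $\boldsymbol\lambda_t\ge0$ be coordinatewise nonincreasing in $t$ and zero for $t>T$. Multiply constraint $(j,t)$ of a feasible plan by $\lambda_{j,t}-\lambda_{j,t+1}$ and sum. This gives
$$r(X)\le\sum_j\lambda_{j,1}B_j-\sum_t\mathbb E_{x_t}\big[\boldsymbol\lambda_t^\top\mathbf C-\boldsymbol\lambda_{t+E+1}^\top\mathbf G-R\big].\tag{5}$$
We call the last expectation the *reduced cost* of a pull. By Proposition 2.2, (5) applies to every policy.

Number blocks backwards in time: block $k$ is $(T-kD,T-(k-1)D]\cap[T]$. A pull in block $k$ with delay $D-1$ is refunded in block $k-1$.

Consider a plan that is constant on each block and idle on a partial block. If all refunds of a resource have delay $D-1$, its outflow is affine between consecutive block ends. Its constraints therefore hold whenever each block consumes no more than what remains after all earlier blocks are refunded. We use this criterion for the plans below.

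Both constructions have two *capital* resources, of types $i=1,2$. A *token* is half a unit of capital. We start from a symmetric reference instance and improve one arm, whose type we call *good*. The other type is *bad*.

### B.3 Shrinking capital

**Lemma B.3.** If $\max\{4\sqrt T,K/\rho\}\le D\le B/(4\ln T)$, then $\mathcal R\gtrsim(KD^2/\rho)^{1/3}/\rho$.

*Proof.* Put
$$k_0=\lceil1/\rho\rceil,\quad t_0=T-k_0D\ge T/2,\quad g=\frac{4B-D}{t_0}\in[3\rho,8\rho],\quad\epsilon=\Big(\frac{K\rho^2}D\Big)^{1/3}\le\rho.$$
Each type $i$ has the following arms, all with $C_i=1/2$ and delay $D-1$:

- one *lease* arm, with $R=1/2$ and $G_i=(1-g)/2$;
- $\lfloor(K-3)/2\rfloor$ *sale* arms, with $R=1$ and $G_i\sim\mathrm{Ber}((1-8g)/2)$.

The improved instance raises the parameter of one sale arm by $\epsilon/2$.

*Token values.* Let $v_0^+=0$ and
$$v_k^+=\max\{\tfrac12+(1-g)v_{k-1}^+,\ 1+(1-8g+\epsilon)v_{k-1}^+\}.$$
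Define $v_k^-$ in the same way with $\epsilon=0$. By induction, both sequences are nondecreasing and
$$\frac{1-(1-g)^k}{2g}\le v_k^-\le v_k^+\le\min\Big\{k,\frac1{2g}\Big\}.$$
Write $v^\pm=v^\pm_{k_0}$. Since $3\le gk_0\le16$, we have $3/7\le gv^\pm\le1/2$.

Let $\delta_k=v_k^+-v_k^-$. Using the action that attains $v_k^-$ shows that $\delta_k\ge(1-8g)\delta_{k-1}$. When $k\le1/(14g)$, that action is a sale, and the right side gains the term $\epsilon v_{k-1}^-\ge\epsilon(k-1)/4$. As $g\le1/32$, summing gives $\delta:=v^+-v^-\gtrsim\epsilon/\rho^2$.

*A good plan.* In every full block up to round $t_0$, lease $D$ tokens, using bad tokens first. The total stock starts at $4B=gt_0+D$ and stays at least $D$.

The bad stock falls below $D$ within $2B/(gD)+1\le2t_0/(3D)+1$ blocks. It then shrinks by the factor $1-g$ for at least $t_0/(3D)-2$ blocks. It ends at most $De^{2g-B/D}\le2D/T$.

In the last $k_0$ blocks, let $(1-2/T)D$ good tokens follow the maximizing actions. This takes at most $D$ pulls per block. Hence
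$$\mathrm{OPT}^{\rm plan}\ge t_0/2+Dv^+-2D.$$

*The policy.* Let $S_i\ge0$ be its stock of type-$i$ tokens after round $t_0$, including those in flight. Let $l$ and $n$ be its expected numbers of leases and sales up to that round. Then $l\le t_0$ and $\mathbb E(S_1+S_2)\le gt_0+D-gl-7gn$.

Price good and bad tokens in block $k\le k_0$ at $v_k^+$ and $v_k^-$. All reduced costs are nonnegative. By (1), and (5) applied to the rounds after $t_0$,
$$\mathbb E[\mathrm{REW}]\le l/2+n+v^+\mathbb E(S_1+S_2)-\delta\,\mathbb ES_{\rm bad}\le t_0/2+Dv^+-n-\delta\,\mathbb ES_{\rm bad}.$$
So $\mathcal R+2D\ge n+\delta\,\mathbb ES_{\rm bad}$. The same argument with $\epsilon=0$ gives $\mathcal R+2D\ge n_0$, where the subscript $0$ marks the reference instance.

*Information.* Note that $K/\epsilon^2=\epsilon D/\rho^2\le D/\rho$. Suppose $n_0\le cK/\epsilon^2$.

In the reference instance, $S_1+S_2$ is at least $D$, minus $7g$ times the number of sales, plus a martingale of variance at most $T$. So
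$$\mathbb E_0\min\{S_1+S_2,D\}\ge D-7gn_0-\sqrt T\ge D/2.$$
Some type $i$ therefore has $\mathbb E_0\min\{S_i,D\}\ge D/4$. Improve the sale arm of the other type with the fewest expected pulls by round $t_0$. By (4), $\mathbb ES_{\rm bad}\ge D/8$.

Whether or not $n_0\le cK/\epsilon^2$, we obtain $\mathcal R+2D\gtrsim\epsilon D/\rho^2=(KD^2/\rho)^{1/3}/\rho$. Lemma B.2 absorbs the term $2D$. □

### B.4 Growing capital

**Lemma B.4.** If $24e^6B\le D\le T/(4\ln T)$, then $\mathcal R\gtrsim\min\{T,(KDT)^{1/3}/\rho\}/\ln T$.

*Proof.* Let $M=\lceil T/D\rceil$ and define $g$ by $(1+g)^M=D/(24B)$. Then
$$D/T\le6/M\le g\le2\ln T/M\le1/2.$$
Add two resources, *seed* and *fuel*. A *burn* arm earns $1$ and consumes $4\rho$ fuel. Each type $i$ has the following arms:

- a *conversion* arm, which consumes one seed and has $G_i=1$ with delay $D-1$;
- a *growth* arm, with $C_i=1/2$, $G_i=(1+g)/2$ and delay $D-1$;
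- $\lfloor(K-6)/2\rfloor$ *harvest* arms with $R=1$. With probability $1/2$, a harvest has $C_i=G_i=1$ and delay $D-1$. Otherwise it consumes $1/2$ fuel and returns $\mathrm{Ber}(1/2)$ fuel with zero delay.

Let $\epsilon=\min\{\rho,(gK\rho/B)^{1/3}\}$. The improved instance raises the Bernoulli parameter of one harvest arm by $2\epsilon$. That arm then gains $\epsilon$ fuel per pull on average. Put $u=1+\epsilon/(4\rho)\le5/4$.

*Token values.* Let $v_0=0$ and $v_k=\max\{1+v_{k-1},(1+g)v_{k-1}\}$. With $m=\lceil1/g\rceil\le M-2$, we have $v_k=k$ for $k\le m$ and $v_k=m(1+g)^{k-m}$ afterwards. Write $v=v_M$. Then
$$8\le\frac D{24e^2B}\le gv\le\frac D{24B},\qquad Bv\gtrsim\frac Dg\gtrsim\frac T{\ln T}.$$

*A good plan.* Idle in block $M$, and convert all seed to the good type in block $M-1$. From block $M-2$ on, let the $4B$ good and $2B$ bad tokens grow or harvest as the recursion prescribes. Good tokens use the improved harvest arm. Pair each improved harvest with $\epsilon/(4\rho)$ burns in the same round. Spread a further $(B-1)/(4\rho)$ burns evenly over these blocks.

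There are never more than $6B(1+g)^M=D/4$ tokens. Token pulls and paired burns thus each take at most a quarter of each round, and the other burns take at most half. The fuel outflow is at most $B-1$ plus one round's consumption. So the plan is feasible. Since $v_{M-2}\ge(1-2g)v$,
$$\mathrm{OPT}^{\rm plan}\ge T/4+2Bv(1+2u)-D-1/\rho.$$

*The policy.* Call block $k$ *early* if $v_k\ge v/2$. Early blocks form an initial segment of time. Let $n$ be the expected number of early harvests, and let $\chi_i$ count early conversions to type $i$.

In (5), price seed at $0$ and fuel at $1/(4\rho)$. In block $k$, price good tokens at $uv_k$ and bad tokens at $v_k$. Every arm except the conversions has nonnegative reduced cost. An early harvest has reduced cost at least
$$v_k-v_{k-1}-1\ge\frac{gv_k}{1+g}-1\ge gv/8.$$
There are at most $B$ conversions. An early good conversion has reduced cost at least $-2uv$, and any other at least $-2v$. Hence
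$$\mathbb E[\mathrm{REW}]\le T/4+2Bv(2+u)+2(u-1)v\,\mathbb E\chi_{\rm good}-gvn/8.$$
Subtracting,
$$\mathcal R+D+\frac1\rho\ge\frac{\epsilon v}{2\rho}\big(B-\mathbb E\chi_{\rm good}\big)+\frac{gvn}8.$$
For the reference instance, the same argument with $\epsilon=0$ gives the lower bound $gvn_0/8$.

*Information.* Suppose $n_0\le cK/\epsilon^2$. Since $\chi_1+\chi_2\le B$, some type has $\mathbb E_0\chi_i\le B/2$. Improve its harvest arm with the fewest expected early pulls. By (4), $\mathbb E\chi_{\rm good}\le3B/4$.

Whether or not $n_0\le cK/\epsilon^2$, Lemma B.2 now yields
$$\mathcal R\gtrsim v\min\Big\{\frac{gK}{\epsilon^2},\frac{\epsilon B}\rho\Big\}=Bv\min\Big\{1,\Big(\frac{gK}{\rho^2B}\Big)^{1/3}\Big\}.$$
Substitute $g\ge D/T$ and $Bv\gtrsim T/\ln T$. □

*Proof of Theorem 4.8(c).* We claim that $\mathcal R\gtrsim\Psi/\ln T$. By Lemma B.2, only the cube-root term remains, and we may assume $D\le T/(4\ln T)$. If $D\ge24e^6B$, use Lemma B.4.

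Otherwise let $D'=\min\{D,\lfloor B/(4\ln T)\rfloor\}\gtrsim D/\ln T$. The cube-root term is at most $O(\ln T)\,(KD'^2/\rho)^{1/3}/\rho$. If $D'<4\sqrt T$ or $D'<K/\rho$, then $(KD'^2/\rho)^{1/3}\lesssim\sqrt{KT}$, because $D'\le B$ and $B\ge\sqrt{KT}$. Lemma B.2 then suffices. In the remaining case, apply Lemma B.3 with $D'$ in place of $D$. This proves the claim.

By Proposition 2.2 with four resources, the worst-case $\mathrm{Reg}_{\rm dyn}$ is at least $\mathcal R-O(\sqrt{T\ln T}/\rho)$. By Lemma B.1 it is also $\gtrsim\sqrt T/\rho$. It is therefore $\gtrsim\mathcal R/\sqrt{\ln T}$. □

## C Related Works

**Knapsacks and replenishment.** The closest work is Anonymous (2026), to which the model is due. Our Proposition 4.1 refines its idea of charging lost rounds to the deficit at the first shortage. Without delays, Kumar & Kleinberg (2022) prove logarithmic regret under separation assumptions. Bernasconi et al. (2023) obtain worst-case $\widetilde O(\sqrt T)$ regret and also treat adversarial inputs. Chiefari et al. (2026) study immediate replenishment when outcomes are revealed before each decision. We know of no earlier minimax characterization for delayed replenishment.

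**Delayed feedback.** Additive delay costs are known for unconstrained stochastic bandits (Dudík et al., 2011; Joulani et al., 2013). Lancewicki et al. (2021) allow unrestricted and outcome-dependent delays, and Vernade et al. (2017) study feedback censored by a window. In these models delay does not affect which actions are affordable.

**Exploration by coverage.** Algorithm 2 adapts policy elimination (Dudík et al., 2011) and the elimination of mixtures in Badanidiyuru et al. (2018). Coverage inequalities like Lemma A.1 are standard in epoch-based contextual bandits (Agarwal et al., 2014; Simchi-Levi & Xu, 2022). Agrawal et al. (2016) combine them with penalized knapsack objectives. That pessimism needs coverage only of the comparator is a principle from offline learning (Jin et al., 2021). Algorithm 1 uses it to track objectives that change with the censoring window.

**Planning and costly information.** Time-indexed relaxations are standard for reusable resources; see Zhang & Cheung (2023). Proposition 4.5 is a turnpike statement in the sense surveyed by McKenzie (1976). Cube-root rates caused by costly information are familiar from partial monitoring (Cesa-Bianchi et al., 2006). Here the cost comes from liquidity, since the informative arms become worth playing only after the decision that depends on them.
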